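# A linesearch method for bilevel split pseudomonotone variational inequalities with a nonlinear transfer operator

Claude

*Autonomous unpublished manuscript*

**Abstract** We extend Anh's strong convergence theorem for bilevel split variational inequalities from a bounded linear transfer operator to a continuously differentiable one, $A$. The feasible set, assumed nonempty, may then be nonconvex. The lower-level mappings are pseudomonotone and only norm continuous. The upper-level mapping $\Phi$ is continuous, $\Phi$ and $A'$ are bounded on bounded sets, and $\Phi+A'(\cdot)^*\lambda$ is strongly monotone uniformly for $\|\lambda\|\le m$, with $m$ known. Our method converges strongly from every starting point. Its limit solves the problem exactly when some feasible point has a multiplier of norm at most $m$; for linear $A$, a suitable setting of the method makes this automatic. If $\Phi$ is $\beta$-strongly monotone and $A'$ is $\kappa$-Lipschitz, every positive $m<\beta/\kappa$ is allowed. This threshold is sharp: no deterministic method based on evaluations of $A$ and $A'$ handles multipliers of norm $\beta/\kappa$ in all Hilbert spaces.

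**Keywords** Bilevel split variational inequality problem · Nonlinear transfer operator · Linesearch · Pseudomonotone mapping · Strong convergence

**Mathematics Subject Classification (2020)** 47J25 · 49J40 · 65K15 · 90C26

## 1 Introduction

Consider real Hilbert spaces $\mathcal H_1,\mathcal H_2$, nonempty closed convex sets $C\subset\mathcal H_1$, $Q\subset\mathcal H_2$, and mappings $F:C\to\mathcal H_1$, $G:Q\to\mathcal H_2$, $A:C\to\mathcal H_2$. Write
$$S_1=\mathrm{Sol}(C,F)=\{\bar x\in C:\langle F(\bar x),x-\bar x\rangle\ge0\ \ \forall x\in C\},\qquad S_2=\mathrm{Sol}(Q,G).$$
The split variational inequality problem, posed for bounded linear $A$ by Censor, Gibali and Reich [4], asks for a point of
$$\Omega=\{x\in S_1:A(x)\in S_2\}.$$
Its bilevel version selects such a point by means of a strongly monotone mapping $\Phi:C\to\mathcal H_1$:
$$\text{find }x^*\in\Omega\text{ with }\langle\Phi(x^*),x-x^*\rangle\ge0\quad\forall x\in\Omega.\tag{1}$$

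Anh [1] solved (1) by an iteration of the form
$$\bar u^k=P_C\big(x^k+\delta_kA^*(t^k-Ax^k)\big),\qquad x^{k+1}=P_C\big(z^k-\alpha_k\mu\Phi(z^k)\big),$$
where $t^k$ and $z^k$ come from linesearches for $G$ and $F$. He proved strong convergence when $\Omega\neq\emptyset$, $A$ is bounded and linear, $\Phi$ is Lipschitz, and $F,G$ are pseudomonotone and sequentially weak-to-strong continuous. Later work on split and bilevel split problems introduced self-adaptive step sizes [3, 9], treated non-Lipschitz mappings without knowledge of $\|A\|$ [13], and allowed several output sets [12]. In all these papers $A$ is linear, so $\Omega$ is convex.

For nonlinear $A$, the results known to us are of two kinds. Split feasibility problems in Euclidean spaces are studied in [7, 17, 20]; for example, [17] obtains stationary points of a proximity function. In inverse problems, a small multiplier (source element) is a classical hypothesis [6], and iterative methods converge locally under hypotheses of that type [15, 16]. Neither kind gives global convergence for a bilevel problem with both $S_1$ and $S_2$ defined implicitly.

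On a nonconvex $\Omega$, problem (1) may have no solution even if $\Phi$ is the identity and $\Omega$ has a unique point of least norm (Section 4). We therefore put
$$\Psi(x,x')=\int_0^1\langle\Phi(x+t(x'-x)),x'-x\rangle\,dt=-\Psi(x',x)$$
and study the problem
$$\text{find }x^*\in\Omega\text{ with }\Psi(x^*,x)\ge0\quad\forall x\in\Omega.\tag{BSVIP}$$
For continuous monotone $\Phi$, every solution of (1) solves (BSVIP). If $\Omega$ is convex, the two problems coincide: replace $x$ by $x^*+s(x-x^*)$, divide by $s$, and let $s\downarrow0$. If $\Phi=\nabla f$, then (BSVIP) is the *global* minimization of $f$ over $\Omega$.

Our main result, Theorem 1, treats smooth $A$ for which $\Phi+A'(\cdot)^*\lambda$ is uniformly strongly monotone on a ball $\|\lambda\|\le m$. Under the continuity and boundedness assumptions of Section 3, it gives strong convergence whenever $\Omega\ne\emptyset$, and it characterizes when the limit solves (BSVIP). For linear $A$ it yields the conclusion of [1] without weak or uniform continuity of $F,G$ and without Lipschitz continuity of $\Phi$. The method stores its earlier half-spaces, but this is unnecessary under the continuity assumptions of [1].

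Section 2 prepares the linesearch. Section 3 contains the algorithm, the convergence theorem, a rate estimate and the sharpness result. Section 4 works out an example in which $\Omega$ is an infinite-dimensional sphere.

## 2 Preliminaries

In this section $C$ is a nonempty closed convex subset of a real Hilbert space $\mathcal H$. The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence, $P_C$ for the metric projection, and $d(x,C)$ for the distance from $x$ to $C$. The map $P_C$ is nonexpansive, and for $x\in\mathcal H$, $y\in C$,
$$\langle x-P_Cx,y-P_Cx\rangle\le0,\qquad\|P_Cx-y\|^2\le\|x-y\|^2-d(x,C)^2 .$$

**Definition 1** A mapping $T:C\to\mathcal H$ is called

(i) *$\sigma$-strongly monotone*, with $\sigma>0$, if $\langle T(x)-T(y),x-y\rangle\ge\sigma\|x-y\|^2$ for all $x,y\in C$, and *monotone* if this holds with $\sigma=0$;

(ii) *pseudomonotone* if $\langle T(y),x-y\rangle\ge0$ implies $\langle T(x),x-y\rangle\ge0$ for all $x,y\in C$;

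(iii) *weak-to-strong continuous* if $x^k\rightharpoonup x$ in $C$ implies $T(x^k)\to T(x)$.

**Lemma 1** ([11, Chapter III, Theorem 1.4]) *If $C$ is bounded and $T:C\to\mathcal H$ is monotone and continuous, then $\mathrm{Sol}(C,T)\neq\emptyset$.*

Let $F:C\to\mathcal H$ be continuous and pseudomonotone. By Minty's lemma,
$$\mathrm{Sol}(C,F)=\{\bar x\in C:\langle F(x),x-\bar x\rangle\ge0\ \ \forall x\in C\},$$
and this set is closed and convex.

We use the linesearch of [1], which goes back to Iusem and Svaiter [10]. For $u\in C$ put $\hat u=P_C(u-F(u))$. Let $t$ be the largest number in $\{1,\frac12,\frac14,\dots\}$ for which $w=u+t(\hat u-u)$ satisfies
$$\langle F(w),u-\hat u\rangle\ge\tfrac12\|u-\hat u\|^2.\tag{2}$$
Set $H_F(u)=\{x\in\mathcal H:\langle F(w),x-w\rangle\le0\}$ if $\hat u\ne u$, and $H_F(u)=\mathcal H$ otherwise. The next lemma adapts Steps 1 and 8 of the proof in [1].

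**Lemma 2** *The linesearch is finite, and $\mathrm{Sol}(C,F)\subset H_F(u)$. Moreover, let $u^i\in C$ satisfy $d(u^i,H_F(u^i))\to0$, and suppose that either*

(a) *$u^i\to\bar u$, or*

(b) *$u^i\rightharpoonup\bar u$ and $F$ is weak-to-strong continuous.*

*Then $\bar u\in\mathrm{Sol}(C,F)$.*

*Proof* The projection inequality gives $\langle F(u),u-\hat u\rangle\ge\|u-\hat u\|^2$. Hence (2) holds for small $t$, by continuity. The inclusion follows from pseudomonotonicity. If $\hat u\ne u$, then $F(w)\neq0$ and
$$d(u,H_F(u))\ge\frac{t\|u-\hat u\|^2}{2\|F(w)\|}.\tag{3}$$
If $t<1$, the point $s=u+2t(\hat u-u)$ violates (2), and therefore
$$\|F(u)-F(s)\|\ge\tfrac12\|u-\hat u\|.\tag{4}$$

In both cases (a) and (b), $F(s^i)\to F(\bar u)$ whenever $s^i\in C$ and $\|s^i-u^i\|\to0$. In particular, $\{\hat u^i\}$ is bounded, and it converges in case (a). Every subsequence of $\{w^i\}$ thus has a further subsequence that converges strongly in case (a) and weakly in case (b). So $\{F(w^i)\}$ is bounded, and (3) gives $t_i\|u^i-\hat u^i\|^2\to0$.

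Suppose that $\|u^i-\hat u^i\|\ge\varepsilon>0$ along a subsequence. Along it, $t_i\to0$, so the rejected points satisfy $\|s^i-u^i\|\to0$. This contradicts (4). Hence $u^i-\hat u^i\to0$. Passing to the limit in
$$\langle F(u^i)+\hat u^i-u^i,\;x-\hat u^i\rangle\ge0\qquad(x\in C)$$
gives $\bar u\in\mathrm{Sol}(C,F)$. □

## 3 The algorithm and convergence analysis

For $\lambda\in\mathcal H_2$ write
$$\Phi_\lambda(x)=\Phi(x)+A'(x)^*\lambda .$$
We work under the following assumptions.

$(A_1)$ $F$ is pseudomonotone and continuous on $C$.

$(A_2)$ $G$ is pseudomonotone and continuous on $Q$.

$(A_3)$ $\Phi$ is continuous on $C$, and $A$ is continuously Fréchet differentiable on an open set containing $C$. Both $\Phi$ and $A'$ are bounded on bounded subsets of $C$.

$(A_4)$ There are $m,\sigma>0$ such that $\Phi_\lambda$ is $\sigma$-strongly monotone on $C$ whenever $\|\lambda\|\le m$.

$(A_5)$ $K\subset\mathcal H_2$ is a nonempty closed convex cone such that $\langle p,A(\cdot)\rangle$ is convex on $C$ for every $p\in K$.

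Some comments are in order.

i) $(A_5)$ does not restrict the problem, since $K=\{0\}$ is always allowed. A larger cone lets the method use any convexity that $A$ has.

ii) If $A$ is bounded and linear, $(A_4)$ says only that $\Phi$ is strongly monotone. Then $m$ is arbitrary and one may take $K=\mathcal H_2$.

iii) If $\Phi$ is $\beta$-strongly monotone and $A'$ is $\kappa$-Lipschitz on $C$, then $(A_4)$ holds for $0<m<\beta/\kappa$, with $\sigma=\beta-\kappa m$. Lipschitz continuity is not necessary: on $\mathbb R$, take $\Phi(x)=x+x^3$, $A(x)=x^4/4$ and $m=1$.

Define
$$\Lambda=\{\lambda\in\mathcal H_2:d(\lambda,K)\le m\},\qquad Z=\{(x,y)\in S_1\times S_2:\langle p,A(x)-y\rangle\le0\ \ \forall p\in K\}.$$
The projection $P_\Lambda(w)$ is $P_K(w)$ plus the projection of $w-P_K(w)$ onto the ball of radius $m$ about $0$.

**Definition 2** A vector $\lambda\in\mathcal H_2$ is a *multiplier* at $\bar x\in\Omega$ if
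$$\langle\Phi_\lambda(\bar x),x-\bar x\rangle\ge\langle\lambda,y-A(\bar x)\rangle\qquad\forall(x,y)\in Z.\tag{5}$$

For $K=\{0\}$ this is the Karush–Kuhn–Tucker condition: $-\Phi_\lambda(\bar x)$ is normal to $S_1$ at $\bar x$, and $\lambda$ is normal to $S_2$ at $A(\bar x)$. It involves no error bound for $F$ or $G$.

The algorithm below combines several known devices. Step 2 is a smoothed form of the exact penalty $m\|A(x)-y\|$; see [8] for exact penalties and [5] for the weak convexity of such compositions. Step 3 follows the hybrid steepest descent idea [18]. The choice of a farthest stored half-space appears, in Euclidean spaces, in [19].

**Algorithm 1**

**Step 0.** Choose $\{\alpha_k\}\subset(0,1]$ and $\{c_k\}\subset[1,\infty)$ with $\alpha_k\to0$, $c_k\to\infty$ and $\sum_k\alpha_k/c_k^2=\infty$. If $K=\{0\}$, the last condition may be weakened to $\sum_k\alpha_k=\infty$.

**Step 1.** Take $x^0\in C$, $y^0\in Q$ and $k=0$.

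**Step 2.** Compute $r^k=A(x^k)-y^k$ and $\lambda^k=P_\Lambda(c_kr^k)$.

**Step 3.** Compute
$$\tau_k=\frac{\alpha_k}{1+\|\Phi_{\lambda^k}(x^k)\|^2+\|\lambda^k\|^2},\qquad u^k=P_C\big(x^k-\tau_k\Phi_{\lambda^k}(x^k)\big),\qquad v^k=P_Q(y^k+\tau_k\lambda^k).$$

**Step 4.** Obtain $H_F(u^k)$ and $H_G(v^k)$ by the linesearch (2), applied to $(C,F)$ and $(Q,G)$.

**Step 5.** Among $H_F(u^0),\dots,H_F(u^k)$, let $U_k$ be one farthest from $u^k$. Among $H_G(v^0),\dots,H_G(v^k)$, let $V_k$ be one farthest from $v^k$.

**Step 6.** Put $x^{k+1}=P_C(P_{U_k}u^k)$ and $y^{k+1}=P_Q(P_{V_k}v^k)$. Increase $k$ by one and return to Step 2.

For instance, $\alpha_k=(k+1)^{-1/2}$ and $c_k=(k+1)^{1/4}$ are admissible.

**Theorem 1** *Assume $(A_1)$–$(A_5)$ and $\Omega\ne\emptyset$. Then the sequence $(x^k,y^k)$ of Algorithm 1 converges strongly to a point $(x^*,y^*)\in Z$, and*
$$\Psi(x^*,x)\ge m\|A(x^*)-y^*\|+\frac\sigma2\|x-x^*\|^2\qquad\forall x\in\Omega.\tag{6}$$
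*The following statements are equivalent:*

(a) *$\|A(x^k)-y^k\|\to0$;*

(b) *$x^*\in\Omega$;*

(c) *$x^*$ is the unique solution of* (BSVIP)*;*

(d) *some $\bar x\in\Omega$ has a multiplier of norm at most $m$.*

*In* (d)*, necessarily $\bar x=x^*$. If $F$ and $G$ are weak-to-strong continuous, all these assertions remain true when Step 5 is replaced by $U_k=H_F(u^k)$, $V_k=H_G(v^k)$.*

*Proof* We work in the Hilbert space $\mathcal H_1\times\mathcal H_2$. For $z=(x,y)\in C\times Q$ put
$$r(z)=A(x)-y,\qquad M(z,\lambda)=(\Phi_\lambda(x),-\lambda).$$
Write $z^k=(x^k,y^k)$, $\zeta^k=(u^k,v^k)$, $M_k=M(z^k,\lambda^k)$ and
$$e_k=\big(d(u^k,U_k)^2+d(v^k,V_k)^2\big)^{1/2}.$$
By Lemma 2 the whole sequence is well defined. Let
$$D=C\cap\bigcap_{j\ge0}H_F(u^j),\qquad E=Q\cap\bigcap_{j\ge0}H_G(v^j).$$
For the variant without storage, let instead $D=S_1$ and $E=S_2$. In both cases $S_1\subset D\subset U_k$ and $S_2\subset E\subset V_k$ for all $k$. By $(A_5)$, the set
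$$W=\{z\in D\times E:\langle p,r(z)\rangle\le0\ \ \forall p\in K\}$$
is closed and convex, and it contains $Z$. Fix $x^\circ\in\Omega$ and put $z^\circ=(x^\circ,A(x^\circ))\in Z$. The argument has eight steps.

**Step 1.** *For $z,z'\in C\times Q$ and $\lambda,\lambda'\in\Lambda$,*
$$\langle M(z,\lambda)-M(z',\lambda'),z-z'\rangle\ge\sigma\|x-x'\|^2+\langle\lambda-\lambda',r(z)-r(z')\rangle.\tag{7}$$

This is an analogue of the monotonicity of saddle operators [14]. Each element of $\Lambda$ has the form $p+q$ with $p\in K$ and $\|q\|\le m$. The map $A'(\cdot)^*p$ is monotone on $C$ by $(A_5)$, so $\Phi_{p+q}$ is $\sigma$-strongly monotone.

Put $h=x-x'$, $x_i=x'+\frac inh$ and $\lambda_i=\lambda'+\frac in(\lambda-\lambda')\in\Lambda$ for $0\le i\le n$. Then
$$\Phi_{\lambda_{i+1}}(x_{i+1})-\Phi_{\lambda_i}(x_i)=\Phi_{\lambda_i}(x_{i+1})-\Phi_{\lambda_i}(x_i)+\tfrac1nA'(x_{i+1})^*(\lambda-\lambda').$$
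Taking inner products with $h$ and summing gives
$$\langle\Phi_\lambda(x)-\Phi_{\lambda'}(x'),h\rangle\ge\sigma\|h\|^2+\frac1n\sum_{i=1}^n\langle\lambda-\lambda',A'(x_i)h\rangle .$$
The last term tends to $\langle\lambda-\lambda',A(x)-A(x')\rangle$ as $n\to\infty$. Subtracting $\langle\lambda-\lambda',y-y'\rangle$ from both sides yields (7).

**Step 2.** *There is $R>0$ such that, for $z\in C\times Q$ and $\lambda\in\Lambda$,*
$$\langle\lambda,r(z)\rangle\ge m\|r(z)\|-\tfrac{m^2}4\ \text{ and }\ \langle M(z,\lambda),z-z^\circ\rangle\le1\quad\Longrightarrow\quad\|z-z^\circ\|<R.\tag{8}$$

Apply (7) with $(z',\lambda')=(z^\circ,0)$. The two premises give
$$\sigma\|x-x^\circ\|^2-\|\Phi(x^\circ)\|\,\|x-x^\circ\|+m\|r(z)\|\le1+\tfrac{m^2}4 .$$
This bounds $x$ and $r(z)$. By $(A_3)$, $A$ is Lipschitz on bounded subsets of $C$, so $y=A(x)-r(z)$ is bounded too.

**Step 3.** *There are $z^*=(x^*,y^*)\in W$ and $\lambda^*\in\mathcal H_2$ such that, with $r^*=r(z^*)$,*
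$$\|\lambda^*\|\le m,\qquad\langle\lambda^*,r^*\rangle=m\|r^*\|,\qquad\ell(z):=\langle M(z^*,\lambda^*),z-z^*\rangle\ge0\quad\forall z\in W.\tag{9}$$

By (7), the continuous map $(z,\lambda)\mapsto(M(z,\lambda),-r(z))$ is monotone. Lemma 1 provides a solution $(z^*,\lambda^*)$ of its variational inequality on
$$\{z\in W:\|z-z^\circ\|\le R\}\times\{\lambda:\|\lambda\|\le m\}.$$
Varying $\lambda$ gives $\langle\lambda^*,r^*\rangle=m\|r^*\|$. Varying $z$ gives $\ell(z)\ge0$ for $z\in W$ with $\|z-z^\circ\|\le R$. In particular $\ell(z^\circ)\ge0$, so $\|z^*-z^\circ\|<R$ by (8). Since $W$ is convex and $\ell$ is affine with $\ell(z^*)=0$, the inequality extends to all of $W$.

**Step 4.** *The sequences $\{z^k\}$ and $\{r^k\}$ are bounded, and $\sum_k\tau_k=\infty$.*

For $\lambda\in\Lambda$, the projection inequality gives
$$c_k\langle r^k,\lambda-\lambda^k\rangle\le\langle\lambda^k,\lambda-\lambda^k\rangle\le\|\lambda\|^2/4 .$$
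Hence
$$\langle\lambda^k,r^k\rangle\ge\langle\lambda,r^k\rangle-\frac{\|\lambda\|^2}{4c_k}\quad\forall\lambda\in\Lambda,\qquad\text{and so}\qquad\langle\lambda^k,r^k\rangle\ge m\|r^k\|-\frac{m^2}{4c_k}.\tag{10}$$

Let $z\in D\times E$. The last two projections of the algorithm give $\|z^{k+1}-z\|^2\le\|\zeta^k-z\|^2-e_k^2$. Also $\zeta^k=P_{C\times Q}(z^k-\tau_kM_k)$, and both $\tau_k\|M_k\|$ and $\tau_k\|M_k\|^2$ are at most $\alpha_k$. Therefore
$$\|z^{k+1}-z\|^2\le\|z^k-z\|^2-2\tau_k\langle M_k,z^k-z\rangle+\tau_k\alpha_k-e_k^2,\tag{11}$$
$$\|\zeta^k-z^k\|\le\alpha_k,\qquad\|z^{k+1}-z\|\le\|z^k-z\|+\alpha_k.\tag{12}$$

If $\|z^k-z^\circ\|\ge R$, then $\langle M_k,z^k-z^\circ\rangle>1$ by (8) and (10), and (11) gives $\|z^{k+1}-z^\circ\|\le\|z^k-z^\circ\|$. Otherwise (12) gives $\|z^{k+1}-z^\circ\|\le R+1$. Thus
$$\|z^k-z^\circ\|\le\max\{\|z^0-z^\circ\|,R+1\}\qquad\forall k .$$
By $(A_3)$, $\{r^k\}$ is bounded and $\|M_k\|=O(1+\|\lambda^k\|)$. Finally, $\|\lambda^k\|\le c_k\|r^k\|$ in general, and $\|\lambda^k\|\le m$ if $K=\{0\}$. The conditions on the parameters now give $\sum_k\tau_k=\infty$.

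**Step 5.** *The numbers $\Delta_k=\langle M_k,z^k-z^*\rangle$ are bounded below. If $e_k\to0$ and $\limsup\Delta_k\le0$ along a subsequence, then $z^k\to z^*$ along it.*

Since $\lambda^k\in\Lambda$ and $z^*\in W$, we have $\langle\lambda^k,r^*\rangle\le m\|r^*\|=\langle\lambda^*,r^*\rangle$. Hence (7) gives
$$\Delta_k\ge\ell(z^k)+\sigma\|x^k-x^*\|^2+\langle\lambda^k-\lambda^*,r^k\rangle.\tag{13}$$
Combining this with (10),
$$\Delta_k+\frac{m^2}{4c_k}\ge\ell(z^k)+\sigma\|x^k-x^*\|^2+\big(m\|r^k\|-\langle\lambda^*,r^k\rangle\big).\tag{14}$$
The last two terms are nonnegative, so $\{\Delta_k\}$ is bounded below.

In the rest of this step, limits are taken along the given subsequence. By boundedness it suffices to treat the case $z^k\rightharpoonup\tilde z$. Then $\zeta^k\rightharpoonup\tilde z$ by (12).

We first show that $\tilde z\in W$. For fixed $j$ and $k\ge j$, both $d(u^k,H_F(u^j))$ and $d(v^k,H_G(v^j))$ are at most $e_k$. Distances to closed convex sets are weakly lower semicontinuous, so $\tilde z\in D\times E$. In the variant without storage, this inclusion follows from Lemma 2(b).

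By (13), $\langle\lambda^k,r^k\rangle\le B$ along the subsequence for some $B$. For $p\in K$ and $t>0$, taking $\lambda=tp$ in (10) gives $\limsup\langle p,r^k\rangle\le B/t$. Letting $t\to\infty$, we get $\limsup\langle p,r^k\rangle\le0$. The function $\langle p,r(\cdot)\rangle$ is convex and continuous on $C\times Q$, hence weakly lower semicontinuous. Thus $\langle p,r(\tilde z)\rangle\le0$, and $\tilde z\in W$.

Now $\ell(z^k)\to\ell(\tilde z)\ge0$, so each of the three terms on the right of (14) tends to zero. From $x^k\to x^*$ and $\ell(z^k)\to0$ we obtain $\langle\lambda^*,y^k-y^*\rangle\to0$. Consequently
$$\langle\lambda^*,r^k\rangle\to\langle\lambda^*,r^*\rangle=m\|r^*\|.$$
The third term then gives $\|r^k\|\to\|r^*\|$. By (9), $mr^*=\|r^*\|\lambda^*$, so also $\langle r^*,r^k\rangle\to\|r^*\|^2$. Hence $r^k\to r^*$, and $y^k=A(x^k)-r^k\to y^*$.

**Step 6.** *The whole sequence $\{z^k\}$ converges strongly to $z^*$.*

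Fix $\varepsilon>0$. By Step 5 there are $\delta>0$ and $k_0$ such that
$$k\ge k_0,\ \ \|z^k-z^*\|\ge\varepsilon\quad\Longrightarrow\quad\Delta_k\ge\delta\ \text{ or }\ e_k\ge\delta .$$
Choose $b\ge0$ with $\Delta_k\ge-b$ for all $k$. Enlarge $k_0$ so that $\alpha_k\le\min\{\delta,\varepsilon\}$ and $\tau_k(2b+1+\delta)\le\delta^2$ for $k\ge k_0$. In either alternative, (11) gives
$$\|z^{k+1}-z^*\|^2\le\|z^k-z^*\|^2-\delta\tau_k .$$
Since $\sum_k\tau_k=\infty$, some $k_1\ge k_0$ satisfies $\|z^{k_1}-z^*\|<\varepsilon$. From then on, the distance to $z^*$ decreases whenever it is at least $\varepsilon$. Otherwise it grows by at most $\varepsilon$, by (12). Therefore $\|z^k-z^*\|\le2\varepsilon$ for all $k\ge k_1$.

**Step 7.** *We have $z^*\in Z$, and* (6) *holds.*

Since $x^*\in D\subset H_F(u^k)$, we have $d(u^k,H_F(u^k))\le\|u^k-x^*\|\to0$. Lemma 2(a) gives $x^*\in S_1$. In the same way $y^*\in S_2$, so $z^*\in Z$.

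Let $x\in\Omega$. Integrate the strong monotonicity inequality for $\Phi_{\lambda^*}$ along $[x^*,x]$, and then use (9) at $(x,A(x))\in W$:
$$\begin{aligned}\Psi(x^*,x)+\langle\lambda^*,A(x)-A(x^*)\rangle&\ge\langle\Phi_{\lambda^*}(x^*),x-x^*\rangle+\tfrac\sigma2\|x-x^*\|^2\\&\ge\langle\lambda^*,A(x)-y^*\rangle+\tfrac\sigma2\|x-x^*\|^2 .\end{aligned}$$
As $\langle\lambda^*,A(x^*)-y^*\rangle=m\|r^*\|$, this is (6).

**Step 8.** *Statements* (a)–(d) *are equivalent.*

Statement (a) means $r^*=0$. It implies (b), and by (9) it implies (d) with $\bar x=x^*$.

Suppose (b) holds. Taking $x=x^*$ in (6) gives (a). Also by (6), $x^*$ solves (BSVIP). Any other $x\in\Omega$ has $\Psi(x,x^*)=-\Psi(x^*,x)<0$ and is not a solution. So (c) holds, and (c) trivially implies (b).

Finally, let $\bar\lambda$ be a multiplier at $\bar x\in\Omega$ with $\|\bar\lambda\|\le m$, and put $\bar z=(\bar x,A(\bar x))\in W$. Apply (5) at $z^*\in Z$, and then (7) and (9):
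$$0\ge\langle M(\bar z,\bar\lambda),\bar z-z^*\rangle\ge\ell(\bar z)+\sigma\|\bar x-x^*\|^2+\langle\lambda^*-\bar\lambda,r^*\rangle\ge\sigma\|\bar x-x^*\|^2 .$$
Hence $x^*=\bar x\in\Omega$, which is (b). □

**Corollary 1** *Under the assumptions of Theorem 1, problem* (BSVIP) *has a unique solution, and $\{x^k\}$ converges strongly to it, in each of the following cases:*

(i) *$A$ is bounded and linear, and $K=\mathcal H_2$;*

(ii) *$S_2+K^\circ\subset S_2$, where $K^\circ=\{r:\langle p,r\rangle\le0\ \ \forall p\in K\}$;*

(iii) *for some $\gamma>0$, $d(x,\Omega)\le\gamma\,d(A(x),S_2)$ on $S_1$ and $\gamma\|\Phi(x)\|\le m$ on $C$.*

*Proof* In case (ii), $z^*\in Z$ gives $A(x^*)\in y^*+K^\circ\subset S_2$, so $x^*\in\Omega$. Case (i) is the special case $K^\circ=\{0\}$.

In case (iii), put $\rho=d(x^*,\Omega)\le\gamma\|r^*\|$. For $x\in\Omega$, (6) gives
$$\frac m\gamma\|x-x^*\|\ge\Psi(x^*,x)\ge\frac m\gamma\rho+\frac\sigma2\rho^2 .$$
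Taking the infimum over $x$ gives $\rho=0$. Since $\Omega$ is closed, $x^*\in\Omega$. □

In case (i), $\Omega$ is convex and the limit solves (1). This covers every problem admitted by [1, Theorem 1], and no constant of $A$ or $\Phi$ has to be known.

We next estimate the speed of convergence under an error bound.

**Theorem 2** *Assume $(A_1)$–$(A_4)$, take $K=\{0\}$, and let $x^*\in\Omega$ have a multiplier $\lambda^*$ with $\|\lambda^*\|<m$. Suppose that, for some $p\ge1$,*
$$d(u,S_1)^p\le\gamma\,d(u,H_F(u)),\qquad d(v,S_2)^p\le\gamma\,d(v,H_G(v))\tag{15}$$
*on each bounded subset of $C\times Q$, with $\gamma$ depending on the subset. Let $\alpha_k=1/c_k=(k+1)^{-\nu}$, where $0<\nu<1$. Then*
$$\|x^k-x^*\|^2=O\big(k^{-\nu/(2p-1)}\big).$$

*Proof* Put $z^*=(x^*,A(x^*))$, $a_k=\|z^k-z^*\|^2$ and $s_k=d(\zeta^k,S_1\times S_2)$. Inequalities (11) and (14) hold for this pair $(z^*,\lambda^*)$, and $\ell\ge0$ on $Z=S_1\times S_2$. Below, $b_1,b_2,\dots$ are positive constants.

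The iterates and $\{M_k\}$ are bounded. Together with (12) and (15), this gives
$$b_1\alpha_k\le\tau_k\le\alpha_k,\qquad\ell(z^k)\ge-b_2(s_k+\alpha_k),\qquad e_k^2\ge b_3s_k^{2p}.$$
Since $\|y^k-A(x^*)\|\le\|r^k\|+b_4\|x^k-x^*\|$ and $\{r^k\}$ is bounded,
$$\sigma\|x^k-x^*\|^2+(m-\|\lambda^*\|)\|r^k\|\ge b_5a_k .$$
Insert these estimates into (14) and (11), and put $q=1/(2p-1)\le1$. Young's inequality gives
$$a_{k+1}\le(1-b_6\alpha_k)a_k+b_7\alpha_k^2+b_7\alpha_ks_k-b_3s_k^{2p}\le(1-b_6\alpha_k)a_k+b_8\alpha_k^{1+q},$$
where we may take $b_6\le1$. As $\nu<1$, there is $k_0$ such that
$$\alpha_{k+1}^q\ge\Big(1-\frac1{k+2}\Big)\alpha_k^q\ge\Big(1-\frac{b_6\alpha_k}2\Big)\alpha_k^q\qquad\forall k\ge k_0 .$$
Choose $B\ge2b_8/b_6$ with $a_k\le B\alpha_k^q$ for $k\le k_0$. By induction, this bound holds for all $k$. □

Condition (15) holds trivially with $p=1$ if $F=G=0$. More generally, suppose that on bounded sets $F$ is Hölder continuous with exponent $a\in(0,1]$ and $d(u,S_1)=O(\|u-\hat u\|^b)$ with $b\in(0,1]$, and likewise for $G$. By (4), $t\|u-\hat u\|$ is then at least a constant times $\|u-\hat u\|^{1/a}$ on bounded sets. So (3) yields (15) with $p=(1+1/a)/b$.

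The next example shows that it is not enough to replace $A^*$ by $A'(x^k)^*$ in the algorithm of [1].

**Example 1** Take $C=[-4,2]$, $Q=\{3/2\}$, $F=G=0$, $\Phi(x)=x$ and $A(x)=x+x^2/2$. Then $\Omega=\{-3,1\}$, and the solution $1$ has the multiplier $-1/2$. Algorithm 1 with $m=3/4$ and $K=\{0\}$ converges to $1$ from every starting point.

With $\mu=1$, $\delta_k=1/16$ and $\alpha_k=1/(k+32)$, the modified algorithm of [1] satisfies, for $x^k\in[-4,-2]$,
$$x^{k+1}+3=(1-\alpha_k)\Big(1-\frac{(x^k)^2-1}{32}\Big)(x^k+3)+3\alpha_k .$$
Hence $|x^{k+1}+3|\le\frac{29}{32}|x^k+3|+3\alpha_k\le1$. Every sequence started in $[-4,-2]$ stays there and converges to the wrong point $-3$.

We now examine the threshold $\kappa\|\lambda\|<\beta$, normalized by $\beta=\kappa=1$. For $\vartheta>0$, let $\mathcal P(\vartheta)$ be the class of problems with the following properties:

- $F=G=0$, $\Phi(x)=x$, and $C$ is the closed ball of radius $2$ about $0$;
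- $A'$ is $1$-Lipschitz and $\|A'\|\le2$ on $C$;
- (BSVIP) has a unique solution $x^*$, and it has a multiplier (for $K=\{0\}$) of norm at most $\vartheta$.

A *method* knows $C$, $Q$ and $\vartheta$. It evaluates $A$ and $A'$ at successively chosen points of $C$, and each query or output is an arbitrary function of the finitely many earlier answers. A randomized method also uses a random seed and is assumed measurable.

**Theorem 3**

(i) *Let $\vartheta<1$ and $0<\nu<1$. Run Algorithm 1 with $K=\{0\}$, $m=(1+\vartheta)/2$, $\alpha_k=1/c_k=(k+1)^{-\nu}$, $x^0=0$ and $y^0=P_Q(A(0))$. Then $\|x^k-x^*\|^2\le B(k+1)^{-\nu}$ throughout $\mathcal P(\vartheta)$, in all Hilbert spaces, with $B$ depending only on $\vartheta$ and $\nu$.*

(ii) *Let $\vartheta\ge1$, let $\mathcal H_1$ be nonseparable, and let $\mathcal H_2=\mathbb R$. For every deterministic method there is a problem in $\mathcal P(\vartheta)$ on which all outputs have distance at least $1$ from $x^*$.*

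(iii) *Let $\vartheta>1$, $\mathcal H_1=\mathbb R^n$ and $\mathcal H_2=\mathbb R$. For every randomized method using $N$ evaluations there is a problem in $\mathcal P(\vartheta)$ on which its output lies within $1/2$ of $x^*$ with probability at most*
$$(N+1)\exp\big(-n(1-1/\vartheta)^2/8\big).$$

*Proof* (i) Apply Theorem 2 with $p=1$ and $s_k=0$. Here $\sigma=(1-\vartheta)/2$, $m-\|\lambda^*\|\ge(1-\vartheta)/2$, $\|M_k\|\le5$ and $\|z^0-z^*\|\le5$. Also $A$ is $2$-Lipschitz on $C$. With $x^\circ=x^*$, the radius $R$ in (8) depends only on $\vartheta$. Hence all constants in the proof of Theorem 2 depend only on $\vartheta$ and $\nu$.

For (ii) and (iii) we use the standard hidden-direction argument. Put $\delta=1-1/\vartheta\in[0,1)$. For a unit vector $e$, let
$$A_e(x)=\tfrac12\max\{\langle e,x\rangle-\delta,0\}^2,\qquad Q=\big[\tfrac12(1-\delta)^2,\infty\big).$$
Then $\Omega=\{x\in C:\langle e,x\rangle\ge1\}$, and the unique solution is $e$. Since $\Phi_\lambda(e)=(1+\lambda(1-\delta))e$, the number $\lambda=-\vartheta$ is a multiplier. So the problem belongs to $\mathcal P(\vartheta)$. Both $A_e$ and $A_e'$ vanish wherever $\langle e,x\rangle\le\delta$.

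(ii) Answer every query with zero value and zero derivative. The method produces countably many queries and outputs, so some unit vector $e$ is orthogonal to all of them. The answers are correct for $A_e$, and every output has distance at least $1$ from $e$.

(iii) Fix the seed and again give zero answers. This produces queries $q_1,\dots,q_N\in C$ and an output $q$. Let $e$ be uniformly distributed on the unit sphere. For a unit vector $u$ and $0\le t<1$, the event $\langle e,u\rangle\ge t$ has probability at most $\exp(-nt^2/2)$ [2, Lemma 2.2]. Thus, outside an event of probability at most $N\exp(-n\delta^2/8)$, all the answers are correct for $A_e$ and the method returns $q$.

If $\|q-e\|\le1/2$, then $q\neq0$ and $\langle e,q\rangle\ge\frac12(\|q\|^2+\frac34)\ge\frac12\|q\|$. This event has probability at most $\exp(-n/8)$. Adding the two bounds and averaging over the seed gives the stated bound on average over $e$, and hence for some $e$. □

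## 4 An illustrative example

The following problem can be solved exactly. No numerical experiments are reported.

**Example 2** Let $\mathcal H_1=\ell^2$, with standard basis $\mathbf e_1,\mathbf e_2,\dots$, and let $\mathcal H_2=\mathbb R^2$. Put
$$C=\{x:x_1\ge0\},\qquad F(x)=(1+\|x\|^2)\mathbf e_1,$$
$$Q=\{y:y_1+y_2\ge3\},\qquad G(y)=(1+\|y\|^2)(1,1),$$
$$A(x)=\big(x_2+\tfrac12\|x\|^2,\;x_3\big),\qquad\Phi(x)=x .$$

Both $F$ and $G$ are continuous. They are pseudomonotone because each is a positive scalar function times a constant vector. The mapping $F$ is not monotone, as the points $\mathbf e_1$ and $2\mathbf e_2$ show. It is not weakly sequentially continuous either, since $\mathbf e_n\rightharpoonup0$ while $F(\mathbf e_n)=2\mathbf e_1\ne F(0)$.

Here $S_1=\{x:x_1=0\}$ and $S_2=\{y:y_1+y_2=3\}$. With $a=\mathbf e_2+\mathbf e_3$,
$$\Omega=\{x:x_1=0,\ \|x+a\|^2=8\}.$$
This set is neither convex nor weakly closed.

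We have $\Phi_\lambda(x)=(1+\lambda_1)x+\lambda_1\mathbf e_2+\lambda_2\mathbf e_3$, so $(A_4)$ holds with $m=3/4$ and $\sigma=1/4$. Take $K=\{0\}$ and $\lambda=(-\frac12,-\frac12)$. Then $a\in\Omega$, $\Phi_\lambda(a)=0$, and $\langle\lambda,y-A(a)\rangle=0$ on $S_2$. Thus $\lambda$ is a multiplier at $a$, of norm $1/\sqrt2<m$. By Theorem 1, from every starting point $x^k$ converges in norm to $a$, the point of least norm in $\Omega$.

Problem (1) has no solution in this example. Any solution would solve (BSVIP) and so equal $a$. But $-3a\in\Omega$ and $\langle a,-3a-a\rangle<0$.

## 5 Conclusion

Under $(A_1)$–$(A_5)$ and $\Omega\neq\emptyset$, Algorithm 1 converges strongly although the transfer operator may be nonlinear and the lower-level mappings are only continuous. Its limit is the unique solution of the bilevel problem exactly when a multiplier of norm at most $m$ exists. For linear $A$ and $K=\mathcal H_2$ this always happens, which recovers the conclusion of [1] under weaker hypotheses. For nonlinear $A$, an admissible $m$ must be supplied. Theorem 3 shows that the range $\kappa\|\lambda\|<\beta$ cannot be enlarged by any deterministic evaluation-based method valid in all Hilbert spaces.
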